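\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\KFF}{\mathcal{K}45}
\newcommand{\SF}{\mathcal{S}5}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\msg}{\mathrm{msg}}
\newcommand{\test}[1]{{?}#1}

\title{Polynomial-time synthesis of composable epistemic actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synthesis problem asks for one action that achieves a given epistemic goal
in every situation where some informative update can. Earlier procedures rewrite
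the goal into a normal form that may be exponentially larger. We show that in the
composable action language of French, Hales and Tay, synthesis for modal goals
takes polynomial time in $\K$, $\KFF$ and $\SF$, and needs only modal tests. In
$\SF$ the action consists of one optional message for each modal subformula of
the goal, followed by a test. When tests may contain fixed points, the $\SF$
result extends to goals with common knowledge. It then also extends to every
class of the modal cube, for a fixed set of agents, if we compose action models
of bounded size. In contrast, a single action model may need exponentially many
points. With at least two agents, linearly many steps of bounded size may be
necessary, and tests from propositional dynamic logic do not suffice for common
knowledge goals.
\end{abstract}

\section{Introduction}

Dynamic epistemic logic computes what agents know after a given informative
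action~\cite{bms}. Synthesis is the converse task of constructing an action from
a goal $\phi$. Hales~\cite{hales} showed that it has a uniform solution: one
action model achieves $\phi$ in every situation where $\phi$ can be achieved at
all. French, Hales and Tay~\cite{fht} showed that in $\K$, $\KFF$ and $\SF$ such
an action can be written as an \emph{action formula}, built from tests, choice,
sequential execution and learning. Both constructions put $\phi$ into a
disjunctive normal form. In effect they list the ways in which $\phi$ could be
true and provide for each separately, and this list may be exponentially long.

A composable language suggests another approach, which is to give each
subformula of the goal its own small action and to run these in sequence. The
difficulty is that a later action can undo the work of an earlier one.

\begin{example}\label{ex:clinic}
A clinic holds the results $p_1,\dots,p_k$ of Ann's medical tests. Whatever they
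are, it wants Ann to know them. It also wants her insurer Bob to know that she
does, without learning any result himself. An action model for this task needs a
point for each of the $2^k$ possible reports, so a short series of messages would
be preferable. But the messages interfere. If good results have been sent to Ann
and bad ones held back, then telling Bob that Ann knows a result tells him that
it is good.
\end{example}

We show that interference can always be avoided at polynomial cost. In $\SF$
each of our messages is \emph{optional}: it may or may not be delivered, and only
its recipients see which. It is also \emph{guarded}: it can be delivered only
where it leaves unchanged the truth of the subformulae already treated. The
central observation is that the guards lose no solutions, because any update that
achieves the goal can be tracked through the whole sequence of messages. Our
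results are as follows.

\begin{enumerate}
\item For goals in the basic modal language, synthesis of action formulae takes
polynomial time in $\K$, $\KFF$ and $\SF$. The tests are modal formulae no deeper
than the goal, with no refinement quantifiers (Theorems~\ref{thm:k}
and~\ref{thm:s5}).

\item For goals with common knowledge of arbitrary groups, synthesis of action
formulae in $\SF$ still takes polynomial time if tests may use fixed points. A
goal with $n$ modal subformulae that can be achieved by any series of actions can
be achieved by $n$ actions with two points each (Theorem~\ref{thm:s5} and
Corollary~\ref{cor:short}).

\item With fixed point tests, and action models of bounded size in place of
learning operators, polynomial-time synthesis for common knowledge goals holds
throughout the modal cube. This includes $\mathcal{KD}45$, $\mathcal{K}4$ and
$\mathcal{S}4$ (Theorem~\ref{thm:cube}).

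\item Single action models admit no polynomial bound. With at least two agents,
the linear number of steps is optimal, and the fixed point tests cannot be
replaced by tests from propositional dynamic logic at any cost in size
(Section~\ref{sec:lower}).
\end{enumerate}

Throughout, the set of agents is fixed and goals contain no dynamic operators or
quantifiers. The bounds concern writing the action down. Executing it may still
enlarge a model exponentially.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:formulae} recalls
action formulae. Section~\ref{sec:synthesis} gives the synthesis procedures,
Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:related} discusses
earlier work.

\section{Technical Preliminaries}\label{sec:prelim}

Fix a countably infinite set $P$ of atoms and a finite non-empty set $A$ of
agents.

\begin{definition}[Kripke models and cube classes]
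A \emph{Kripke model} $M=(S,R,V)$ has a non-empty set $S$ of states, a relation
$R_a$ on $S$ for each $a\in A$, and a valuation $V$. We write $M_s$ for $M$ with
designated state $s$. A \emph{cube class} is obtained by choosing for each agent
some of the conditions \emph{serial, reflexive, symmetric, transitive,
Euclidean}, and taking all models that satisfy the chosen conditions. The class
$\K$ imposes none, $\KFF$ imposes the last two on every agent, and $\SF$ imposes
all five on every agent.
\end{definition}

We let $\Cl$ range over cube classes, so $\SF\subseteq\Cl$. The conditions other
than seriality are inherited by every substructure of a direct product of frames
that satisfy them.

\begin{definition}[Languages]
The language $\Lang_C$ is given by
\[
\phi ::= p \mid \neg\phi \mid (\phi\land\phi) \mid \Box_a\phi \mid C_B\phi
\]
where $p\in P$, $a\in A$ and $\emptyset\neq B\subseteq A$. The modal language
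$\Lang$ omits $C_B$. The language $\Lang_\mu$ extends $\Lang_C$ with the fixed
point operators $\mu$ and $\nu$ of the modal $\mu$-calculus.
\end{definition}

We use the usual abbreviations and semantics, under which all three languages are
invariant under bisimulation. The following terms let us treat $\Box_a$ and $C_B$
together.

\begin{definition}[Boxes and witnesses]
A \emph{box} is a formula $\psi$ of the form $\Box_a\theta$ or $C_B\theta$. Its
\emph{body} is $\theta$, and its \emph{group} is $\{a\}$ or $B$ respectively. A
\emph{$\psi$-path} is a single $a$-step in the first case, and a non-empty
sequence of steps by agents in $B$ in the second. A \emph{witness for $\psi$ at
$s$} is a $\psi$-path from $s$ to a state where $\theta$ is false. Thus $\psi$ is
false at $s$ exactly when it has a witness there.
\end{definition}

We write $|\phi|$ for the number of symbols of $\phi$, and $d(\phi)$ for the
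nesting depth of its boxes.

\begin{definition}[Actions]
An \emph{action} $\E$ is a multi-pointed action model~\cite{bms}: a finite set of
points, some of them designated, with a relation $\to_a$ for each agent and a
precondition for each point. The model $M\otimes\E$ consists of the pairs $(s,e)$
such that $M_s$ satisfies the precondition of $e$. Its relations are defined
componentwise, and $(s,e)$ has the atoms of $s$. The \emph{outcomes} of $\E$ at
$M_s$ are the pointed models $(M\otimes\E)_{(s,e)}$ with $e$ designated. The
formula $[\E]\phi$ says that all outcomes satisfy $\phi$, and
$\langle\E\rangle\phi$ that some outcome does. We say that $\E$ \emph{preserves}
$\Cl$ if $M\otimes\E$ is empty or in $\Cl$ whenever $M\in\Cl$.
\end{definition}

Outcomes at bisimilar pointed models are bisimilar. The \emph{sequential
execution} $\E;\E'$ has pairs of points as its points, and its outcomes are, up
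to isomorphism, the outcomes of $\E'$ at the outcomes of $\E$. These facts are
standard~\cite{bms}.

\begin{definition}[Refinement and homomorphism]
$N_x$ is a \emph{refinement} of $M_s$ if some relation between $N$ and $M$
contains $(x,s)$ and satisfies the \textbf{atoms} and \textbf{forth} conditions
of a bisimulation~\cite{df,rml}. In the class $\Cl$, the formula $\exists\phi$
holds at $M_s$ if some refinement of $M_s$ in $\Cl$ satisfies $\phi$. A
\emph{homomorphism} $h:N\to M$ is a function that maps $a$-steps to $a$-steps for
every $a\in A$, and such that $y$ and $h(y)$ always agree on atoms.
\end{definition}

\begin{lemma}\label{lem:hom}
Let $M\in\Cl$ and $\phi\in\Lang_C$. Then $M_s\models\exists\phi$ if and only if
there are $N\in\Cl$, a state $x$ with $N_x\models\phi$, and a homomorphism
$h:N\to M$ with $h(x)=s$.
\end{lemma}

\begin{proof}
The graph of a homomorphism satisfies \textbf{atoms} and \textbf{forth}.
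Conversely, let a relation $Z$ show that $N'_{x'}$ refines $M_s$, where
$N'\in\Cl$ and $N'_{x'}\models\phi$. Let $N$ be the model with domain $Z$ and
componentwise relations. Its projection to $M$ is a homomorphism. By
\textbf{forth}, its projection to $N'$ is a bisimulation. Hence $\phi$ holds at
$(x',s)$ and $N$ inherits seriality from $N'$. It inherits the other conditions
of $\Cl$ as a substructure of a product.
\end{proof}

\begin{definition}[Solution]
An action $\E$ \emph{solves} $\phi$ in $\Cl$ if it preserves $\Cl$ and both
$[\E]\phi$ and $\exists\phi\to\langle\E\rangle\phi$ are valid in $\Cl$.
\end{definition}

This is the requirement of~\cite{hales,fht}. The projection
$\pi:M\otimes\E\to M$ is a homomorphism, so every outcome is a refinement. If
$\E$ solves $\phi$, then $\exists\phi\leftrightarrow\langle\E\rangle\top$ is
therefore valid in $\Cl$.

\section{Action formulae}\label{sec:formulae}

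We recall the language of French, Hales and Tay~\cite{fht}, writing ``$;$'' for
sequential execution.

\begin{definition}[Syntax]
\emph{Action formulae} are given by
\[
\alpha ::= \test{\phi} \mid \alpha\sqcup\alpha \mid \alpha;\alpha \mid
L_B(\alpha,\alpha)
\]
where $\phi$ is a formula and $\emptyset\neq B\subseteq A$.
\end{definition}

We abbreviate $L_B(\alpha,\test{\bot})$ to $L_B\alpha$, and $L_{\{a\}}$ to $L_a$.
In~\cite{fht} $L_B\alpha$ stands for $L_B(\alpha,\alpha)$, which we avoid because
it doubles the length at each nesting.

\begin{definition}[Semantics]
In each of $\K$, $\KFF$ and $\SF$, an action formula $\alpha$ denotes an action
$\tau(\alpha)$.
\begin{itemize}
\item $\tau(\test{\phi})$ has a designated \emph{test point} with precondition
$\phi$ and a \emph{skip point} with precondition $\top$. In $\K$ and $\KFF$ the
skip point is the only successor of both points, for every agent. In $\SF$ every
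relation is universal.
\item $\tau(\alpha\sqcup\beta)$ is the disjoint union of $\tau(\alpha)$ and
$\tau(\beta)$, and $\tau(\alpha;\beta)=\tau(\alpha);\tau(\beta)$.
\item $\tau(L_B(\alpha,\beta))$ adds points to $\tau(\alpha\sqcup\beta)$. Let $T$
be the set of designated points of $\tau(\alpha\sqcup\beta)$. A \emph{proxy} for
$e\in T$ is a new point $\hat e$ with the precondition of $e$.
\begin{itemize}
\item In $\K$ we add a root, which is the only designated point, and a skip point
that loops for every agent. Both have precondition $\top$. The $a$-successors of
the root are the points of $T$ if $a\in B$, and the skip point otherwise.
\item In $\KFF$ we also add a proxy for each $e\in T$, and the root points to the
proxies instead of to $T$. The $a$-successors of $\hat e$ are all the proxies if
$a\in B$, and the $a$-successors of $e$ otherwise.
\item In $\SF$ we add only the proxies. For $a\in B$ they form one new $a$-class.
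For $a\notin B$ each $\hat e$ joins the $a$-class of $e$. The designated points
are the proxies for the designated points of $\tau(\alpha)$.
\end{itemize}
\end{itemize}
\end{definition}

We identify $\alpha$ with $\tau(\alpha)$. Its frame satisfies the conditions of
the class in question, so it preserves that class. Up to bisimilarity,
$\test{\phi}$ leaves $M_s$ unchanged if $M_s\models\phi$ and has no outcome
otherwise, and the outcomes of $\alpha\sqcup\beta$ are those of $\alpha$ together
with those of $\beta$.

\begin{lemma}\label{lem:learn}
In $\K$ and $\KFF$, the action $L_a\alpha$ has exactly one outcome at $M_s$.
\begin{enumerate}
\item For $b\neq a$, its $b$-successors are, up to bisimilarity, those of $s$.
\item Its $a$-successors correspond to the outcomes of $\alpha$ at the
$a$-successors of $s$. In $\K$ each is bisimilar to the corresponding outcome. In
$\KFF$ each agrees with it on atoms and on all formulae $\Box_b\xi$ with
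$b\neq a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The root has precondition $\top$. The states paired with the new skip point form
a generated copy of $M$, which gives (1). The states paired with points of
$\tau(\alpha)$ form a generated copy of $M\otimes\tau(\alpha)$, and points with
precondition $\bot$ are never executed. This gives (2) in $\K$. In $\KFF$,
$(t,\hat e)$ has the same atoms as $(t,e)$, and the same $b$-successors for
$b\neq a$.
\end{proof}

\section{Synthesis}\label{sec:synthesis}

In each setting we construct an action whose outcomes include every pattern of
truth values that a refinement could give to the relevant subformulae of the
goal. A final test selects the outcomes that satisfy the goal.

\subsection{$\K$ and $\KFF$}

Here the successors of one agent can be changed without affecting those of
another. We first expand the $a$-successors recursively, and then offer to
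restrict them once for each $\Box_a$-subformula.

Let $\Gamma$ be a finite list of formulae of $\Lang$, and let $a\in A$. The
\emph{$a$-list} of $\Gamma$ consists of certain occurrences of formulae
$\Box_a\theta$ in members of $\Gamma$. In $\K$ we take those in the scope of no
box. In $\KFF$ we take those in the scope of no box of another agent. Enumerate
the $a$-list as $\Box_a\theta_1,\dots,\Box_a\theta_k$, with inner occurrences
first. Let $\Gamma_a$ list the maximal occurrences of boxes that lie inside a
member of the $a$-list but are not on it.

Each $\theta_j$ is then a Boolean combination of atoms, members of $\Gamma_a$
and, in $\KFF$ only, formulae $\Box_a\theta_l$ with $l<j$. In $\KFF$ every member
of $\Gamma_a$ is a box of an agent other than $a$.

\begin{definition}
The action formula $\beta(\Gamma)$ is the sequential execution, over the agents
$a$ with a non-empty $a$-list, of the blocks
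\[
L_a\beta(\Gamma_a)\ ;\ (L_a\test{\theta_1}\sqcup\test{\top})\ ;\ \cdots\ ;\
(L_a\test{\theta_k}\sqcup\test{\top}).
\]
If there are no such agents then $\beta(\Gamma)=\test{\top}$.
\end{definition}

\begin{lemma}\label{lem:k}
Let $\Cl$ be $\K$ or $\KFF$, let $N,M\in\Cl$, let $h:N\to M$ be a homomorphism
and let $x$ be a state of $N$. Some outcome of $\beta(\Gamma)$ at $M_{h(x)}$
agrees with $N_x$ on atoms and on every member of $\Gamma$.
\end{lemma}

\begin{proof}
We use induction on the greatest depth of a member of $\Gamma$. Actions do not
change atoms, so it suffices to obtain agreement on every $a$-list. By
Lemma~\ref{lem:learn}(1), the blocks of other agents leave the $a$-successors of
the designated state unchanged up to bisimilarity. We may therefore consider the
block of $a$ alone.

Let $\theta_j^*$ result from $\theta_j$ by replacing the members of the $a$-list
in it by their truth values at $x$. It is a Boolean combination of atoms and
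members of $\Gamma_a$. We note:
\begin{quote}
$(\dagger)$ If a state of a model in $\Cl$ agrees with $x$ on $\Box_a\theta_l$
for all $l<j$, then $\theta_j$ and $\theta_j^*$ agree at each of its
$a$-successors.
\end{quote}
In $\K$ the two formulae are identical. In $\KFF$ a formula $\Box_a\theta_l$ has
the same truth value at a state as at its $a$-successors.

A \emph{representative} of an $a$-successor $y$ of $x$ is an $a$-successor of the
current designated state that agrees with $y$ on atoms and on $\Gamma_a$. Let
$I_j$ be the statement:
\begin{quote}
Every $a$-successor of $x$ has a representative. For each $l\leq j$ with
$N_x\models\Box_a\theta_l$, all $a$-successors of the current state satisfy
$\theta_l^*$.
\end{quote}
If $I_j$ holds, then the current state agrees with $x$ on $\Box_a\theta_l$ for
every $l\leq j$. This follows by induction on $l$, using $(\dagger)$. If
$\Box_a\theta_l$ is true at $x$, we apply the second part of $I_j$. If it is
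false, some $a$-successor of $x$ falsifies $\theta_l^*$, and so does its
representative.

It remains to reach $I_k$. For each $a$-successor $y$ of $x$, the state $h(y)$ is
an $a$-successor of $h(x)$. By the induction hypothesis some outcome of
$\beta(\Gamma_a)$ at $M_{h(y)}$ agrees with $y$ on atoms and on $\Gamma_a$. By
Lemma~\ref{lem:learn}(2), $I_0$ holds after $L_a\beta(\Gamma_a)$.

Suppose that $I_{j-1}$ holds before the $j$th choice. If $\Box_a\theta_j$ is
false at $x$, we choose $\test{\top}$, and $I_j$ holds. Otherwise we choose
$L_a\test{\theta_j}$. By $(\dagger)$ and Lemma~\ref{lem:learn}(2), this keeps
exactly the $a$-successors that satisfy $\theta_j^*$, and preserves the truth
values of atoms and of $\Gamma_a$ at them. Every $a$-successor of $x$ satisfies
$\theta_j^*$, so all representatives are kept. Again $I_j$ holds.
\end{proof}

\begin{theorem}\label{thm:k}
Let $\Cl$ be $\K$ or $\KFF$ and let $\phi\in\Lang$. Then
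$\beta(\phi);\test{\phi}$ solves $\phi$ in $\Cl$. It has length
$O((d(\phi)+1)|\phi|)$ and is computable in polynomial time. Its tests are
$\top$, $\bot$ and subformulae of $\phi$.
\end{theorem}

\begin{proof}
The final test ensures that all outcomes satisfy $\phi$. Where $\exists\phi$
holds, Lemmas~\ref{lem:hom} and~\ref{lem:k} provide an outcome. Each occurrence
of a box $\Box_a\theta$ in $\phi$ is on exactly one $a$-list in the recursion,
and contributes $O(|\theta|)$ symbols. Each symbol of $\phi$ lies in at most
$d(\phi)$ bodies.
\end{proof}

\subsection{Treating one box at a time}\label{sec:steps}

In $\SF$, and in the presence of common knowledge, a model cannot be separated
into levels in this way. We instead update the whole model once for each box.

For the rest of Section~\ref{sec:synthesis}, fix $\phi\in\Lang_C$. Enumerate its
distinct boxes as $\psi_1,\dots,\psi_n$, with subformulae first, and let $\psi_i$
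have body $\theta_i$ and group $B_i$. Then $\theta_i$ is a Boolean combination of
atoms and $\psi_1,\dots,\psi_{i-1}$.

\begin{definition}[Faithful homomorphism]
A homomorphism $h:N\to M$ is \emph{$i$-faithful} if $N_y$ and $M_{h(y)}$ agree on
$\psi_1,\dots,\psi_i$ for every state $y$ of $N$.
\end{definition}

\begin{lemma}\label{lem:witness}
An $(i-1)$-faithful homomorphism $h:N\to M$ maps witnesses for $\psi_i$ to
witnesses for $\psi_i$. Hence $M_{h(y)}\models\psi_i$ implies
$N_y\models\psi_i$.
\end{lemma}

\begin{proof}
It maps $\psi_i$-paths to $\psi_i$-paths and preserves the truth value of
$\theta_i$.
\end{proof}

\begin{definition}[Step]
An action $\E$ that preserves $\Cl$ is an \emph{$i$th step} in $\Cl$ if the
following holds. For all $N,M\in\Cl$, every $(i-1)$-faithful homomorphism
$h:N\to M$ and every state $x$ of $N$, there is an $i$-faithful homomorphism
$h':N\to M\otimes\E$ such that $h'(x)=(h(x),e)$ for a designated point $e$.
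\end{definition}

In the next lemma $\test{\phi}$ has its $\SF$ semantics, which preserves every
cube class.

\begin{lemma}\label{lem:steps}
If $\E_i$ is an $i$th step in $\Cl$ for $i=1,\dots,n$, then
$\E_1;\cdots;\E_n;\test{\phi}$ solves $\phi$ in $\Cl$.
\end{lemma}

\begin{proof}
All outcomes satisfy $\phi$. Suppose that $M_s\models\exists\phi$, and take $N$,
$x$ and $h$ from Lemma~\ref{lem:hom}. Every homomorphism is $0$-faithful.
Applying the $n$ steps in turn gives an $n$-faithful homomorphism that sends $x$
to an outcome of $\E_1;\cdots;\E_n$ at $M_s$. Since $\phi$ is a Boolean
combination of atoms and $\psi_1,\dots,\psi_n$, this outcome passes the test.
\end{proof}

\subsection{$\SF$}

The \emph{two-point message} of $\chi$ to $B$ has two designated points, with
preconditions $\chi$ and $\top$, which only the agents in $B$ can distinguish.
The first represents delivery of the message. We isolate the properties that we
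need, so that an action formula can play the same role.

\begin{definition}[Message]
An action whose relations are equivalence relations is a
\emph{$(B,\chi)$-message} if some of its points can be marked as \emph{delivered}
so that the following hold. Here a point is \emph{idle} if it is not delivered
and has precondition $\top$.
\begin{description}
\item[M1] Each delivered point has precondition $\chi$, and for $a\in B$ its
$a$-class contains only delivered points.
\item[M2] The $a$-class of a point $e$ contains an idle point, unless $e$ is
delivered and $a\in B$.
\item[M3] There are a delivered point $e^+$ and an idle point $e^-$ that are
$a$-related for all $a\notin B$. There is such a pair with $e^+$ designated, and
such a pair with $e^-$ designated.
\end{description}
\end{definition}

The two-point message clearly satisfies these conditions. Define
\[
\msg_B(\chi)=
\begin{cases}
L_B\test{\chi}\ \sqcup\ L_{A\setminus B}(\test{\top},\,L_B\test{\chi})
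 & \text{if } B\neq A,\\
L_A\test{\chi}\ \sqcup\ \test{\top} & \text{if } B=A.
\end{cases}
\]

\begin{lemma}\label{lem:msg}
In $\SF$, once points with precondition $\bot$ arising from the abbreviation
$L_B\alpha$ are discarded, $\msg_B(\chi)$ is a $(B,\chi)$-message.
\end{lemma}

\begin{proof}
Each $\test{\bot}$ leaves behind an isolated idle point, which we may ignore. The
action $L_B\test{\chi}$ has a test point $e$, a skip point $f$, and the
designated proxy $\hat e$. Its classes are $\{\hat e\}$ and $\{e,f\}$ for
$a\in B$, and $\{\hat e,e,f\}$ for $a\notin B$. Mark $\hat e$ as delivered. Then
\textbf{M1} and \textbf{M2} hold, and $(\hat e,f)$ is the first pair required by
\textbf{M3}. If $B=A$, the second pair consists of $\hat e$ and the test point of
$\test{\top}$.

If $B\neq A$, the second alternative contains its own copy of $e,f,\hat e$. It
also contains the points $e_0,f_0$ of $\test{\top}$, a designated proxy $e^-$ for
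$e_0$, and a proxy $e^+$ for $\hat e$. Its classes are
\begin{align*}
&\{\hat e,e^+\},\ \{e,f\},\ \{e^-,e_0,f_0\} &&\text{for } a\in B,\\
&\{\hat e,e,f\},\ \{e_0,f_0\},\ \{e^+,e^-\} &&\text{for } a\notin B.
\end{align*}
Mark $\hat e$ and $e^+$ as delivered. Then \textbf{M1} and \textbf{M2} hold, and
$(e^+,e^-)$ is the second pair.
\end{proof}

We now choose the content of the $i$th message. It must imply $\theta_i$, but
must not deprive its recipients of witnesses for earlier boxes.

\begin{definition}[Safe set]
Let $M\in\SF$. A set $X$ of states is \emph{$i$-safe} if every $s\in X$ satisfies
$\theta_i$ and has the following property: for each $j<i$ such that
$B_j\subseteq B_i$ and $\psi_j$ is false at $s$, some witness for $\psi_j$ at $s$
lies entirely in $X$.
\end{definition}

A union of $i$-safe sets is $i$-safe, so there is a largest one. If $B_i=\{a\}$,
let
\begin{equation}\label{eq:single}
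\chi_i=\theta_i\land\bigwedge_{j<i,\ B_j=\{a\}}
\bigl(\psi_j\lor\Diamond_a(\theta_i\land\neg\theta_j)\bigr).
\end{equation}
Otherwise let
\begin{equation}\label{eq:group}
\chi_i=\nu X.\Bigl(\theta_i\land\bigwedge_{j<i,\ B_j\subseteq B_i}
\Bigl(\psi_j\lor\mu Y.\bigvee_{a\in B_j}
\Diamond_a\bigl(X\land(\neg\theta_j\lor Y)\bigr)\Bigr)\Bigr).
\end{equation}

\begin{lemma}\label{lem:chi}
In every $\SF$ model, $\chi_i$ defines the largest $i$-safe set.
\end{lemma}

\begin{proof}
In~\eqref{eq:single}, every state of an $i$-safe set satisfies $\chi_i$, because
its witnesses end in its own $a$-class at states satisfying $\theta_i$.
Conversely, let $s$ satisfy $\chi_i\land\neg\psi_j$, where $j<i$ and
$B_j=\{a\}$. Some $t$ in its $a$-class satisfies $\theta_i\land\neg\theta_j$. The
conjuncts of $\chi_i$ other than $\theta_i$ are constant on $a$-classes, so $t$
satisfies $\chi_i$. Thus $\chi_i$ defines an $i$-safe set.

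In~\eqref{eq:group}, the least fixed point holds at $s\in X$ exactly when some
witness for $\psi_j$ at $s$ lies in $X$. When $\psi_j=\Box_a\theta_j$ this uses
transitivity. So the $i$-safe sets are the post-fixed points of the operator
under $\nu X$, and its greatest fixed point is their union.
\end{proof}

\begin{lemma}\label{lem:preserve}
Let $M\in\SF$ and let $\E$ be a $(B_i,\chi_i)$-message. The projection
$\pi:M\otimes\E\to M$ is $(i-1)$-faithful.
\end{lemma}

\begin{proof}
Let $j<i$ and assume that $\pi$ is $(j-1)$-faithful. By Lemma~\ref{lem:witness},
we need only show that $\psi_j$ is false at $(s,e)$ when it is false at $s$. For
this it suffices to lift some witness $s=s_0,s_1,\dots,s_k$ to a path starting at
$(s,e)$.

Suppose that $e$ is not delivered. Take any witness. By \textbf{M2} we can
successively choose idle points $e_1,\dots,e_k$ that match its steps, starting
from $e$. Their preconditions are $\top$, so each $(s_l,e_l)$ is a state.

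Suppose that $e$ is delivered and that there is $b\in B_j\setminus B_i$. Some
witness begins with a $b$-step: either $\psi_j=\Box_b\theta_j$, or we can prefix
a witness with the $b$-loop at $s$. Then \textbf{M2} applies to the first step,
and we continue as before.

Suppose that $e$ is delivered and $B_j\subseteq B_i$. Then $s$ satisfies
$\chi_i$. By Lemma~\ref{lem:chi} some witness satisfies $\chi_i$ throughout, and
we pair each of its states with $e$.
\end{proof}

The next lemma shows that the guard in $\chi_i$ excludes no solution.

\begin{lemma}\label{lem:s5step}
Every $(B_i,\chi_i)$-message $\E$ is an $i$th step in $\SF$.
\end{lemma}

\begin{proof}
The relations of $\E$ are equivalence relations, so $\E$ preserves $\SF$. Let
$h:N\to M$ be $(i-1)$-faithful, where $N,M\in\SF$, and let $x$ be a state of $N$.
Let $U$ be the set of states of $N$ that satisfy $\psi_i$. For each $a\in B_i$ it
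is a union of $a$-classes.

We claim that $h(U)$ is $i$-safe. Let $y\in U$. By reflexivity $y$ satisfies
$\theta_i$, and hence so does $h(y)$. Suppose that $j<i$, $B_j\subseteq B_i$ and
$\psi_j$ is false at $h(y)$. Then $\psi_j$ has a witness at $y$. This witness
stays in $U$, and by Lemma~\ref{lem:witness} its image is a witness in $h(U)$.
This proves the claim, so $\chi_i$ holds throughout $h(U)$.

Choose $e^+$ and $e^-$ by \textbf{M3}, with $e^+$ designated if $x\in U$ and
$e^-$ designated otherwise. Define
\[
h'(y)=\begin{cases}(h(y),e^+) & \text{if } y\in U,\\
(h(y),e^-) & \text{otherwise.}\end{cases}
\]
This is a homomorphism into $M\otimes\E$, since steps by agents in $B_i$ neither
enter nor leave $U$, and the other agents relate $e^+$ and $e^-$. It is
$(i-1)$-faithful by Lemma~\ref{lem:preserve}, because $\pi\circ h'=h$.

If $y\notin U$, then $\psi_i$ is false at $h'(y)$ by Lemma~\ref{lem:witness}. If
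$y\in U$, then by \textbf{M1} every $\psi_i$-path from $h'(y)$ ends at some
$(t,e)$ with $e$ delivered. So $t$ satisfies $\chi_i$ and hence $\theta_i$. By
Lemma~\ref{lem:preserve}, $(t,e)$ satisfies $\theta_i$. Therefore $\psi_i$ is
true at $h'(y)$, and $h'$ is $i$-faithful.
\end{proof}

\begin{theorem}\label{thm:s5}
For every $\phi\in\Lang_C$, the action formula
\[
\msg_{B_1}(\chi_1)\ ;\ \cdots\ ;\ \msg_{B_n}(\chi_n)\ ;\ \test{\phi}
\]
solves $\phi$ in $\SF$. It has length $O(|\phi|^3)$, is computable in polynomial
time, and has tests in $\Lang_\mu$. If $\phi\in\Lang$, its tests are formulae of
$\Lang$ of depth at most $d(\phi)$.
\end{theorem}

\begin{proof}
It solves $\phi$ by Lemmas~\ref{lem:steps}, \ref{lem:msg} and~\ref{lem:s5step}.
There are $n\leq|\phi|$ formulae $\chi_i$. Each has length $O(n|\phi|)$ and is
written at most twice. If $\phi\in\Lang$, only~\eqref{eq:single} is used.
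\end{proof}

\begin{example}
Consider the following part of the goal in Example~\ref{ex:clinic}, for one
result $p$:
\[
\neg\Box_b p\land\Box_b\theta,\qquad\text{where }
\theta=\Box_a p\lor\Box_a\neg p.
\]
Order its boxes as $\Box_a p$, $\Box_a\neg p$, $\Box_b p$, $\Box_b\theta$. Up to
equivalence, the four optional messages are $p$ to Ann, $\neg p$ to Ann, $p$ to
Bob, and finally
\[
\theta\land\bigl(\Box_b p\lor\Diamond_b(\theta\land\neg p)\bigr)
\]
to Bob. The last says that Ann knows whether $p$, and that hearing this does not
newly reveal $p$ to him. If $p$ is true and both agents are commonly known to be
ignorant of it, the goal is reached by delivering the first and last messages.
\end{example}

\begin{corollary}\label{cor:short}
Let $\phi\in\Lang_C$ have $n$ distinct boxes, and let $M\in\SF$. If some finite
sequence of actions preserving $\SF$ has an outcome at $M_s$ that satisfies
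$\phi$, then so does a sequence of $n$ two-point messages. Their recipients and
their contents, which are in $\Lang_\mu$, depend only on $\phi$.
\end{corollary}

\begin{proof}
The given outcome is a refinement of $M_s$. Apply Lemmas~\ref{lem:steps}
and~\ref{lem:s5step} to the two-point messages of $\chi_i$ to $B_i$.
\end{proof}

\begin{corollary}
In each of $\K$, $\KFF$ and $\SF$, a modal formula with unnested refinement
quantifiers can be translated in polynomial time into an equivalent formula with
action formulae and no quantifiers.
\end{corollary}

\begin{proof}
Replace each $\exists\phi$ by $\langle\alpha\rangle\top$, where $\alpha$ is the
solution given by Theorem~\ref{thm:k} or Theorem~\ref{thm:s5}.
\end{proof}

In Theorem~\ref{thm:s5} a wrong choice of deliveries is detected only by the
final test. This can be avoided by inserting, at the start and after each
message, a test $\langle\alpha'\rangle\top$, where $\alpha'$ is the remainder of
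the original formula. The length stays polynomial, and every partial execution
that passes its latest test can be completed.

\subsection{The modal cube}

Under other frame conditions, a step has to record a few more facts about
$\psi_i$ than whether it was delivered. Fix a cube class $\Cl$, and close the
conditions on each agent under logical consequence. The conditions among
symmetry, transitivity and the Euclidean property then form one of the six rows
of the table below. Reflexivity does not occur with the fourth or fifth row.

Fix $i$. Let $\gamma=\theta_i$ if $\psi_i=\Box_a\theta_i$, and let
$\gamma=\theta_i\land\psi_i$ if $\psi_i=C_{B_i}\theta_i$. In both cases
$\psi_i\to\Box_a\gamma$ is valid for every $a\in B_i$.

\begin{definition}[The frame $F_i$]
Consider tuples of bits $e=(c,w,(u_a,v_a)_{a\in B_i})$. They stand for the truth
values of $\theta_i$, $\psi_i$, $\Box_a\gamma$ and $\Box_a\Box_a\gamma$
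respectively. Let $g$ be the bit for $\gamma$, namely $c$ or $\min(c,w)$
according to the case. The points of $F_i$ are the tuples such that, for all
$a\in B_i$, we have $w\leq u_a$, and also $u_a\leq g$ if $a$ is required to be
reflexive.

For $a\notin B_i$ the relation $\to_a$ is universal. For $a\in B_i$ we put
$e\to_a e'$ if $u_a\leq g'$ and the following further condition holds, where
primes mark the bits of $e'$.
\[
\begin{array}{l|l}
\text{conditions on } a & \text{further condition}\\ \hline
\text{none of the three} & \text{none}\\
\text{symmetric} & u_a'\leq g\\
\text{transitive} & u_a\leq u_a'\\
\text{transitive, Euclidean} & u_a=u_a'\\
\text{Euclidean} & v_a=v_a'=u_a'\leq g'\\
\text{all three} & u_a=u_a'\leq g
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:frame}
The frame $F_i$ has at most $4^{|A|+1}$ points and has the following properties.
\begin{enumerate}
\item It satisfies the conditions of $\Cl$, except possibly seriality.
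\item Every $\psi_i$-path from a point with $w=1$ ends at a point with $c=1$.
\item For $N\in\Cl$, the map $\lambda$ sending each state of $N$ to its tuple of
truth values takes values in $F_i$, and maps $a$-steps to $a$-steps.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), universal relations satisfy all the conditions. Where reflexivity is
required, it follows from $u_a\leq g$. In the second and last rows the definition
is symmetric in $e$ and $e'$. In the transitive rows, $e\to_a e'\to_a e''$ gives
$u_a\leq u_a'\leq g''$, and the further condition carries over to $e,e''$. In the
fourth and fifth rows, $e\to_a e'$ and $e\to_a e''$ give $u_a'=u_a''\leq g''$,
and in the fifth also $v_a'=v_a''=u_a''$. Hence $e'\to_a e''$. The last row is
Euclidean because it is symmetric and transitive.

For (2), if $w=1$ and $e\to_a e'$ with $a\in B_i$, then $u_a=1$ and so $g'=1$.
Thus $c'=1$, and also $w'=1$ when $\psi_i=C_{B_i}\theta_i$.

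For (3), the constraints on points hold because $\psi_i\to\Box_a\gamma$ is valid,
as is $\Box_a\gamma\to\gamma$ for reflexive $R_a$. Let $yR_ay'$ with $a\in B_i$.
The condition $u_a\leq g'$ is immediate, and symmetry gives $u_a'\leq g$.
Transitivity gives $R_a(y')\subseteq R_a(y)$, with equality if $R_a$ is also
Euclidean. This covers all rows but the fifth. If $R_a$ is Euclidean, then
$y'R_ay'$ and $R_a(R_a(y))=R_a(y')=R_a(R_a(y'))$, which gives the fifth.
\end{proof}

For $M=(S,R,V)\in\Cl$, equip $S\times F_i$ with the componentwise relations. Call
$Z\subseteq S\times F_i$ \emph{admissible} if every $(s,e)\in Z$ satisfies the
following.
\begin{description}
\item[A1] If $c=1$ in $e$, then $M_s\models\theta_i$.
\item[A2] For each agent $a$ required to be serial, $(s,e)$ has an $a$-successor
in $Z$.
\item[A3] For each $j<i$ with $M_s\not\models\psi_j$, some $\psi_j$-path within
$Z$ leads from $(s,e)$ to a pair $(t,f)$ with $M_t\not\models\theta_j$.
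\end{description}
Admissible sets are closed under unions. Let $Z_M$ be the largest.

\begin{lemma}\label{lem:define}
One can compute in polynomial time formulae $\chi_e\in\Lang_\mu$, for $e\in F_i$,
such that for all $M\in\Cl$ we have $(s,e)\in Z_M$ if and only if
$M_s\models\chi_e$.
\end{lemma}

\begin{proof}
Let $\theta^e$ be $\theta_i$ if $c=1$ in $e$, and $\top$ otherwise. The sets
$X_e=\{s\mid(s,e)\in Z_M\}$ form the greatest solution of
\[
X_e=\theta^e\land\bigwedge_{a\text{ serial}}\ \bigvee_{e\to_a f}\Diamond_aX_f
\ \land\ \bigwedge_{j<i}(\psi_j\lor Y^j_e)\qquad(e\in F_i),
\]
where for each $j$ the sets $Y^j_e$ form the least solution of
\[
Y^j_e=\bigvee_{a\in B_j}\ \bigvee_{e\to_a f}
\Diamond_a\bigl(X_f\land(\neg\theta_j\lor Y^j_f)\bigr)\qquad(e\in F_i).
\]
The disjunct $Y^j_f$ is omitted when $\psi_j=\Box_a\theta_j$. Gaussian
elimination~\cite{an} expresses the least or greatest solution of $k$ equations
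of total length $m$ by fixed point formulae, in time polynomial in $m$ for fixed
$k$. Here $k\leq4^{|A|+1}$. We apply it to each inner system separately, and then
to the outer system.
\end{proof}

Let $\E_i$ be the action with frame $F_i$, preconditions $\chi_e$, and all points
designated.

\begin{theorem}\label{thm:cube}
Fix the set of agents and a cube class $\Cl$. For every $\phi\in\Lang_C$, the
action $\E_1;\cdots;\E_n;\test{\phi}$ solves $\phi$ in $\Cl$. Each $\E_i$ has at
most $4^{|A|+1}$ points and preconditions in $\Lang_\mu$, and the list
$\E_1,\dots,\E_n$ is computable in polynomial time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:steps} and~\ref{lem:define}, it suffices to show that $\E_i$
is an $i$th step. The domain of $M\otimes\E_i$ is $Z_M$, so $\E_i$ preserves
$\Cl$ by Lemma~\ref{lem:frame}(1) and \textbf{A2}. The projection $\pi$ is
$j$-faithful for every $j<i$, by induction on $j$: Lemma~\ref{lem:witness}
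transfers the truth of $\psi_j$ from $s$ to $(s,e)$, and \textbf{A3} transfers
its falsity.

Let $h:N\to M$ be $(i-1)$-faithful, where $N,M\in\Cl$, and put
$h'(y)=(h(y),\lambda(y))$. This maps steps to steps by Lemma~\ref{lem:frame}(3).
Its image is admissible. Condition \textbf{A1} holds because $y$ and $h(y)$ agree
on $\theta_i$, and \textbf{A2} holds because $N\in\Cl$. For \textbf{A3}, take the
image under $h'$ of a witness for $\psi_j$ at $y$. Hence $h'$ is a homomorphism
into $M\otimes\E_i$. It is $(i-1)$-faithful because $\pi\circ h'=h$.

If $\psi_i$ is false at $y$, it is false at $h'(y)$ by Lemma~\ref{lem:witness}.
If it is true at $y$, then $w=1$ in $\lambda(y)$. By Lemma~\ref{lem:frame}(2) and
\textbf{A1}, every $\psi_i$-path from $h'(y)$ ends at some $(t,f)$ with
$M_t\models\theta_i$. As $\pi$ is $(i-1)$-faithful, $(t,f)$ satisfies $\theta_i$.
So $\psi_i$ is true at $h'(y)$, and $h'$ is $i$-faithful.
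\end{proof}

The degree of the polynomial given by this proof depends on $|A|$, unlike the
degrees in Theorems~\ref{thm:k} and~\ref{thm:s5}.

\section{Lower bounds}\label{sec:lower}

The results of this section hold in every cube class $\Cl$. We first show that
the polynomial bounds depend on having a composable language, and that the number
of steps cannot be substantially reduced.

Given a finite set of atoms, let $H$ be the model whose states are all valuations
of those atoms, with the other atoms false and every relation universal. Every
model in which the other atoms are false has a homomorphism to $H$. We always
take the atoms of the goal under discussion. Let
\[
\kappa^a_k=\Diamond_a\top\land\bigwedge_{j=1}^{k}
\bigl((p_j\to\Box_ap_j)\land(\neg p_j\to\Box_a\neg p_j)\bigr).
\]

\begin{lemma}\label{lem:count}
Let $\E$ be an action. If every valuation of $p_1,\dots,p_k$ occurs at a state of
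$H\otimes\E$ that satisfies $\kappa^a_k$, then $\E$ has at least $2^k$ points.
\end{lemma}

\begin{proof}
States $(s,e)$ and $(t,e)$ have the same $a$-successors. If both satisfy
$\kappa^a_k$, they have such a successor and both agree with it on
$p_1,\dots,p_k$. So different valuations require different points.
\end{proof}

\begin{proposition}
The goal $\kappa^a_k$ has length $O(k)$, but every action that solves it in $\Cl$
has at least $2^k$ points, whatever its preconditions.
\end{proposition}

\begin{proof}
Each state of $H$ is refined by a single reflexive state, which satisfies
$\kappa^a_k$. So a solution has an outcome satisfying $\kappa^a_k$ at every state
of $H$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{proposition}\label{prop:linear}
Suppose that there are at least two agents. For every $k$ there are
$\eta\in\Lang$, with at most $7k+2$ distinct boxes, and a state $s$ of $H$ such
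that $H_s\models\exists\eta$ and the following holds. Any sequence of actions
with at most $r\geq2$ points each that has an outcome at $H_s$ satisfying $\eta$
has length at least $k/\log_2r$.
\end{proposition}

\begin{proof}
Let $a_0,a_1,\dots$ alternate between two agents. Put $\eta_k=\kappa^{a_k}_k$,
and for $0\leq i<k$ put
\[
\eta_i=\kappa^{a_i}_i\land\Diamond_{a_i}(q_{i+1}\land p_{i+1})
\land\Diamond_{a_i}(q_{i+1}\land\neg p_{i+1})
\land\Box_{a_i}(q_{i+1}\to\eta_{i+1}).
\]
Let $\eta=\eta_0$. The formulae $\kappa^{a_i}_i$ contribute at most $4k+2$
distinct boxes, and the rest contribute $3k$.

Consider the $\SF$ model on binary strings of length at most $k$. Let $q_i$ hold
at the strings of length $i$, and $p_j$ at those with a $1$ in position $j$. For
a string $\sigma$ of length $i<k$, let $\{\sigma,\sigma0,\sigma1\}$ be an
$a_i$-class. All remaining classes are singletons. Each string of length $i$
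satisfies $\eta_i$. So $\exists\eta$ holds at the state $s$ of $H$ where all
atoms are false.

In any model of $\eta$, induction on $i$ shows that every valuation of
$p_1,\dots,p_i$ occurs at a state satisfying $\eta_i$. The sequential execution
of $m$ actions with at most $r$ points each has at most $r^m$ points, so
Lemma~\ref{lem:count} gives $r^m\geq2^k$.
\end{proof}

Finally we show that common knowledge goals need more than common knowledge in
the tests. Let PDL be propositional dynamic logic with the agents as atomic
programs. It expresses every formula of $\Lang_C$. Van Benthem, van Eijck and
Kooi~\cite{lcc} show that if $\xi$ and the preconditions of $\E$ are in PDL, then
$[\E]\xi$ is equivalent to a PDL formula. Hence an action formula with PDL tests,
or a sequential execution of actions with PDL preconditions, again has
preconditions expressible in PDL.

\begin{proposition}
Let $a$ and $b$ be distinct agents, and let
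\[
\iota=\Diamond_ap\land\Diamond_a\neg p\land\Diamond_bp\land\Diamond_b\neg p,
\qquad \phi=\iota\land C_{\{a,b\}}\iota.
\]
No action with preconditions in PDL solves $\phi$ in $\Cl$.
\end{proposition}

\begin{proof}
Otherwise the disjunction $\delta$ of the preconditions of its designated points
is a PDL formula equivalent to $\exists\phi$ in $\Cl$. Let $\Sigma$ be the
Fischer--Ladner closure of $\delta$, and let $m>2^{|\Sigma|}$. Let $M$ be the
$\SF$ model with states $0,\dots,2m-1$ and with $p$ true at the even states. Its
$a$-classes are the pairs $\{2r,2r+1\}$. Its $b$-classes are the pairs
$\{2r+1,2r+2\}$ and the singletons $\{0\}$ and $\{2m-1\}$. Other agents have the
identity relation.

We claim that $\exists\phi$ is false throughout $M$. Suppose that $h:N\to M$ is a
homomorphism and $N_x\models\phi$. Let $U$ be the image of the set of states
reachable from $x$ in zero or more steps by $a$ and $b$. Each such state
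satisfies $\iota$. So every $a$-class or $b$-class that meets $U$ contains both
an even and an odd element of $U$. It follows that $U$ contains $0$, whose
$b$-class has no odd element. This contradiction proves the claim.

Choose $r<r'$ such that $2r$ and $2r'$ agree on $\Sigma$, and let $M'\in\SF$
result from merging their $a$-classes. The states $2r+1,\dots,2r'$ form a
submodel of $M'$ in which $\iota$ holds everywhere. Thus $\exists\phi$, and so
$\delta$, holds at $2r'$ in $M'$.

Now $M'$ retains every step of $M$. Moreover, if $s$ to $t$ is a new $a$-step and
$\Box_a\xi\in\Sigma$ holds at $M_s$, then $\xi$ holds at $M_t$, by the choice of
$r$ and $r'$. These are the two conditions on relations used in the filtration
lemma for PDL~\cite{fl,goldblatt}. Its proof, with the identity as the quotient
map, shows that $M$ and $M'$ agree on $\Sigma$ at every state. So $\delta$ holds
at $2r'$ in $M$, contradicting the claim.
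\end{proof}

\section{Related work}\label{sec:related}

Van Ditmarsch and French~\cite{df} connected action models with refinements, and
Hales~\cite{hales} proved the first uniform synthesis result, for $\K$. The
closest work to ours is that of French, Hales and Tay~\cite{fht}, whose language
and notion of solution we have adopted. Their constructions follow the normal
forms used to axiomatise refinement quantifiers~\cite{rml,hfd}, and use those
quantifiers in tests. Van Ditmarsch, van der Hoek, Kooi and Kuijer~\cite{aus}
give a synthesis procedure for arrow update models, which also passes through a
disjunctive normal form. Aucher~\cite{aucher} describes the actions leading from
one formula to another in a separate event language. To our knowledge no
polynomial bound for uniform synthesis was known in any of these settings.

Achilleos and Lampis~\cite{al} show that model checking in $\K$ is PSPACE-hard
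with a single refinement quantifier. This is consistent with our results, since
the action is constructed without looking at a model, and the hard problem is
whether it has an outcome at a given one. For a prescribed repertoire of actions,
the existence of a plan is undecidable~\cite{ba,achilleos}, so no computable
bound on plan length exists. Corollary~\ref{cor:short} shows that in $\SF$ the
bound is linear once the planner may choose the contents of the messages.

Several ingredients of our proofs are familiar. Messages whose delivery outsiders
suspect but cannot observe are standard examples of action
models~\cite{bms,aus}. The frames $F_i$ use the relations of filtration arguments
for a single formula~\cite{goldblatt}, and the largest safe and admissible sets
are relatives of Pratt's elimination of Hintikka sets~\cite{pratt}. What is new
is that such a construction can be carried out one subformula at a time by
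actions of bounded size, each of which reads the earlier truth values from the
model it is given. The formulae in Proposition~\ref{prop:linear} adapt the usual
way of forcing a binary tree~\cite{hm}. That iterated updates can shorten
formulae exponentially was shown for public announcements by Lutz~\cite{lutz}.

We do not know whether polynomial-time synthesis extends from common knowledge
goals to all PDL goals. The boxes arising from a regular program depend on one
another cyclically, so they cannot be ordered as in Section~\ref{sec:steps}.

\end{document}
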